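# The Shape of Regret in Contract Design: Sharp Hölder Constants and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a principal's minimax regret depends on the size of the set that is known to contain the agent's costs. Bernasconi, Castiglioni and Marchesi scale a convex uncertainty set about one of its points, and prove that the regret of deterministic contracts is nondecreasing and ½-Hölder in the scale. Their matching example concerns scale zero only. We ask what else is true of this *regret curve*, and of the curves of randomized contracts and of menus.

First, we find the best Hölder constants. If the set has $L_\infty$-diameter at most $\delta$, increasing the scale by $h$ raises the regret by at most $(2+2\sqrt2)\sqrt{\delta h}$ for deterministic contracts and their menus. For randomized contracts and their menus, the bound is $4\sqrt{\delta h}$. Both constants are optimal as $\delta\to0$, on short intervals at every positive scale.

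Second, we prove a converse. Fix $\delta\le10^{-4}$. Take any four nondecreasing functions that vanish at zero, have ½-Hölder constant at most $\sqrt\delta$, and are ordered as the inclusions between the four classes require. Up to an arbitrarily small uniform error, *they are the four regret curves of a single instance*. For deterministic contracts on short intervals of scales, the converse holds with the optimal constant, up to a factor $1-7\sqrt\delta$.

## 1 Introduction

In a *principal-agent problem*, a principal pays an agent according to an observable outcome, in order to influence an action that stays hidden. The best payment scheme, or *contract*, depends on what each action costs the agent, and the principal seldom knows these costs exactly. Bernasconi, Castiglioni and Marchesi [BCM24] assume only that the cost vector lies in a known set $\mathcal C$. They judge a contract by its *regret*, the worst-case shortfall relative to a principal who is told the costs.

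One of their main results concerns the value of better information. Shrink a convex set $\mathcal C$ towards one of its points by a factor $s\in[0,1]$, and let $\mathcal R(s)$ be the least regret of a deterministic contract on the smaller set. They prove that
$$0\le \mathcal R(s+h)-\mathcal R(s)\le4\sqrt{2h}$$
[BCM24, Theorem 4.8], and they propose this bound as a guide to whether more data is worth collecting.

Their evidence that the square root is needed comes from $s=0$, which leaves room for a much stronger theorem. The worst-case regret has order $\sqrt s$, a function that is concave and smooth away from the origin. One might hope that individual instances behave similarly. One might also hope that the curve of one class of contracts says something about the curves of the others, beyond the obvious inequalities. This leads to our question: *Which functions can be the regret curves of a principal-agent problem?*

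### 1.1 Our Contributions

We consider all four classes of [BCM24]: deterministic contracts, randomized contracts, and menus of either kind. Throughout, $\mathcal C$ is convex and has $L_\infty$-diameter at most $\delta$. The results come in two parts.

#### 1.1.1 Part One: How Fast Can the Regret Grow?

When one keeps track of the diameter, the argument of [BCM24] bounds the increments by $4\sqrt2\sqrt{\delta h}$. Sections 3 and 5 determine the correct constant for each class (Theorems 3.2 and 5.2).

**Theorem (Informal).** *Increasing the scale from $s$ to $t$ raises the regret by at most $\kappa\sqrt{\delta(t-s)}$, where $\kappa=2+2\sqrt2$ without randomization and $\kappa=4$ with it. If $\delta\le10^{-4}$ and $s\ge\frac{15}{16}t$, a single instance matches all four bounds, up to a factor $1-7\sqrt\delta$ and an arbitrarily small additive error.*

In particular, regret curves are no smoother at positive scales than at the origin. Randomization improves the constant, while menus do not.

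#### 1.1.2 Part Two: Which Shapes Can the Regret Take?

Section 6 contains our main result (Theorem 6.1 and Corollary 6.2).

**Theorem (Informal).** *Four functions on $[0,1]$ are, up to a common positive factor, a uniform limit of the four regret curves of instances if and only if they vanish at zero, are nondecreasing and ½-Hölder, and respect the inclusions between the classes.*

So, up to a constant factor and uniform approximation, there is no further law to be found. The regret can follow a Cantor staircase. The ranking of menus against randomization can reverse any number of times as a single set shrinks.

We add two refinements. A common curve for the four classes can be prescribed even when the uncertainty set is an $L_\infty$-ball, with an additive error $O(\delta)$ (Proposition 6.4). For deterministic contracts, the increments on any interval $[\frac{15}{16}t,t]$ can be prescribed subject only to monotonicity and to the Hölder bound with constant $(2+2\sqrt2)(1-7\sqrt\delta)\sqrt\delta$ (Theorem 6.5). Both refinements assume $\delta\le10^{-4}$.

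All our examples come from one template, presented in Section 4. They are finite, but their numbers of actions and outcomes grow with the required accuracy.

### 1.2 Related Works

**Works on regret under cost uncertainty.** The closest work is [BCM24]. Besides Hölder continuity, it proves that the worst-case regret is $\Theta(\sqrt\delta)$. It also gives two families of instances showing that randomized contracts and menus of deterministic contracts are incomparable. We know of no later work that sharpens its continuity theorem or proves a converse to it. Gaps between classes of contracts in Bayesian models are studied in [CMG22, GSWZ23].

**Works on robust contracts.** The robustness of linear contracts was established by Carroll [Car15]. Mixing a contract with the reward vector, so as to repair approximate incentives, is due to Dütting, Roughgarden and Talgam-Cohen [DRT21]. It is also used in [BCM24, BCC25]. Kambhampati, Peng, Tang, Toikka and Vohra [KPTTV25] find the optimal random linear contract in Carroll's model. Our upper bound combines these two ideas. The ladders of Section 4 adapt the equal-revenue instances of [DRT19], and Lemma 4.8 uses the two-type case of cyclic monotonicity [Roc87]. The main new ingredients are the template and the instances built from it.

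**Results of a similar kind elsewhere.** Radner and Stiglitz [RS84] show that the value of information need not be concave. Our converse is in the spirit of the Sonnenschein–Mantel–Debreu theorem [Deb74], by which aggregate excess demand has essentially no structure beyond a few evident properties.

## 2 Preliminaries

Section 2.1 recalls the model of [BCM24], and Section 2.2 defines regret curves. We write $x_+=\max\{x,0\}$ and $[N]=\{1,\dots,N\}$.

### 2.1 Contracts With Uncertain Costs

An instance has a finite set of actions and a finite set $\Omega$ of outcomes, with rewards $r\in[0,1]^\Omega$. Action $a$ induces a known distribution $F_a$ over outcomes. The agent's cost vector $c$ has entries in $[0,1]$ and lies in an *uncertainty set* $\mathcal C$. Some action has cost zero for every $c\in\mathcal C$. The $L_\infty$-diameter of $\mathcal C$ is denoted by $d(\mathcal C)$.

A *deterministic contract* is a vector $p\in\mathbb R_+^\Omega$. If the agent plays $a$, the agent gets $F_a\cdot p-c_a$ and the principal gets $F_a\cdot(r-p)$. An action that maximizes the agent's utility is a *best response*.

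A *randomized contract* is a finitely supported lottery over deterministic contracts. The agent sees the draw before acting. A *menu* is a finite list from which the agent picks one item. The four classes are:

- $\mathcal P$, the deterministic contracts;
- $\mathcal P^{\rm R}$, the randomized contracts;
- $\mathcal M$, the menus of deterministic contracts;
- $\mathcal M^{\rm R}$, the menus of randomized contracts.

We regard a member $\Gamma$ of any class as a menu of lotteries. A *response* to $\Gamma$ is a choice of a lottery, together with an action for each contract in its support. The agent picks an optimal response and breaks ties in the principal's favor. The principal's resulting utility is $U(\Gamma,c)$. We set $\mathrm{OPT}(c)=\max_{p\in\mathcal P}U(p,c)$, which is at least $U(\Gamma,c)$ for every $\Gamma$.

### 2.2 Regret Curves

From now on, $\mathcal C$ is convex and comes with a center $c_0\in\mathcal C$. For $s\in[0,1]$, let $\mathcal C_s=c_0+s(\mathcal C-c_0)$.

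**Definition 2.1 (Regret curve).** The regret curve of a class $\mathcal X$ is
$$\mathcal R_{\mathcal X}(s)=\inf_{\Gamma\in\mathcal X}\ \sup_{c\in\mathcal C_s}\big\{\mathrm{OPT}(c)-U(\Gamma,c)\big\}.$$

The sets $\mathcal C_s$ are nested, so each curve is nondecreasing, and each vanishes at zero. We call four functions $(g_{\mathcal X})$ *ordered* if, pointwise,
$$g_{\mathcal M^{\rm R}}\le g_{\mathcal P^{\rm R}}\le g_{\mathcal P}\qquad\text{and}\qquad g_{\mathcal M^{\rm R}}\le g_{\mathcal M}\le g_{\mathcal P}.$$
The regret curves are ordered because of the inclusions between the classes.

## 3 An Upper Bound on the Growth of the Regret

Enlarging the uncertainty set hurts the principal in two ways. The contract in use may perform worse, and the benchmark $\mathrm{OPT}$ may rise. One lemma controls both effects.

**Lemma 3.1.** *Let $\Gamma\in\mathcal X$, $\xi\ge0$ and $\epsilon>0$. Consider any cost vector $c$ and any response to $\Gamma$ that is within $\xi$ of optimal for $c$. Let $u$ be the principal's utility from that response.*

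1. *There is $\Gamma'\in\mathcal X$, depending only on $\Gamma$ and $\xi$, with $U(\Gamma',c)\ge u-2\sqrt\xi$.*
2. *If $\mathcal X\in\{\mathcal P^{\rm R},\mathcal M^{\rm R}\}$, there is $\Gamma'\in\mathcal X$, depending only on $\Gamma$, $\xi$ and $\epsilon$, with $U(\Gamma',c)\ge u-\sqrt{2\xi}-\epsilon$.*
3. *$\mathrm{OPT}(c)\ge u-\sqrt{2\xi}$.*

Part 1 is the linearization of [DRT21, BCM24]. Part 3 says that the benchmark always obeys the smaller of the two bounds, whichever class the principal uses. Accordingly, set
$$\kappa_{\mathcal P}=\kappa_{\mathcal M}=2+2\sqrt2,\qquad \kappa_{\mathcal P^{\rm R}}=\kappa_{\mathcal M^{\rm R}}=4.$$

**Theorem 3.2.** *If $d(\mathcal C)\le\delta$, then for every class $\mathcal X$ and all $0\le s\le t\le1$,*
$$0\le\mathcal R_{\mathcal X}(t)-\mathcal R_{\mathcal X}(s)\le\kappa_{\mathcal X}\sqrt{\delta(t-s)}.$$

## 4 A Template to Build Instances

To prescribe a regret curve, we must control every contract at every scale. Section 4.1 builds instances in which a contract amounts to two choices: a group of actions, and a share of the reward. Section 4.2 gives three tools for analyzing them.

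For the rest of the paper, fix $0<\delta\le10^{-4}$ and let
$$\tau=\sqrt\delta-7\delta.$$
We will use that $\tau\ge0.93\sqrt\delta\ge60\delta$ and that $\tau^2\le\delta(1-14\tau)$.

### 4.1 Block Systems

**Definition 4.1 (Block system).** A block system is a finite set $A$ of actions, partitioned into *blocks* $A_b$. Each action has a *level* $y_a\in[-1,2]$. The system also has a polytope $E\subseteq[-2,2]^A$ of $L_\infty$-diameter at most $1$, with a center $e^0\in E$. A point $e\in E$ is a *type*, and $e_a$ is the *offset* of $a$. We write $E_\sigma=e^0+\sigma(E-e^0)$.

A higher level will mean a lower expected reward. A higher offset will mean a higher cost.

**Definition 4.2 (Instance of a block system).** There is an outcome $\bot$ with reward $0$. There are also an outcome $\top$ and one outcome $\omega_b$ for each block, all with reward $1$. The actions are listed below, and any remaining probability goes to $\top$.

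| Action | Probability of $\bot$ | Block outcomes | Cost for type $e$ |
|---|---|---|---|
| $a\in A_b$ | $\tau(1+y_a)$ | $\omega_b$ with probability $\delta$ | $\delta(32+e_a)$ |
| first decoy of $a\in A_b$ | $5\tau$ | $\omega_b$ with probability $\delta$ | $\delta(32+e_a)$ |
| second decoy of $a\in A_b$ | $5\tau$ | $\omega_b$ with probability $\delta/2$ | $\delta(2+e_a)$ |
| guard of two blocks $b\ne b'$ | $5\tau$ | $\omega_b$ and $\omega_{b'}$, each with probability $\delta$ | $34\delta$ |
| idle action | $5\tau$ | none | $0$ |

Actions outside $A$ are called *auxiliary*.

The resulting uncertainty set is convex, has diameter at most $\delta$, and its scaling $\mathcal C_\sigma$ corresponds to $E_\sigma$.

We report a utility $u$ of the principal as the *loss* $(1-\tau-60\delta-u)/\tau$. Let $\ell(\Gamma,e)$ and $\ell^\star(e)$ be the losses that correspond to $U$ and $\mathrm{OPT}$. The regret of $\Gamma$ against type $e$ is then $\tau\big(\ell(\Gamma,e)-\ell^\star(e)\big)$.

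The *slope* of a contract $p$ is $\alpha=\tau(p_\top-p_\bot)/\delta$. We denote by $p^b$ the contract that pays $60$ on $\omega_b$ and nothing otherwise.

**Lemma 4.3.** *Auxiliary actions have loss at least $3$ under every contract. Moreover:*

1. *Under $p^b$, type $e$ gets utility $\delta(28-\min_{a\in A_b}e_a)$. The loss is the lowest level among the actions of least offset in $A_b$.*
2. *Suppose that $a\in A_b$ is a best response of type $e$ to a contract $p$ of slope $\alpha$. Then $\alpha\ge0$, and $a$ minimizes $e_a+\alpha y_a$ over $A_b$. Furthermore, every $a'\in A_b$ has loss at least $y_{a'}+\alpha$ under $p$.*
3. *Every contract $p$ has a block $b(p)$ such that, for every type, any best response outside that block has loss at least $2$.*

### 4.2 Three Tools

Fix a precision $\eta$ such that $1/\eta\ge2$ is an integer. The first tool makes a block perform badly at every slope.

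**Definition 4.4 (Ladder).** A *ladder from $y_0$* is a set of actions in one block, called *rungs*, with one at each level $y_0,y_0+\eta,\dots$ not exceeding $2$. A type *presses it from $v$ by $z\ge0$* if the rung at level $y$ has offset
$$\phi(y)=v-\int_0^{y-y_0}\big(\sqrt{2z}-x\big)_+\,dx\ \in[v-z,v].$$

**Lemma 4.5.** *Suppose that type $e$ presses a ladder as above. Let $a$ be a best response of $e$ in the same block, with $y_a\ge y_0$ and $e_a\ge\phi(y_a)$. Then its loss is at least $\min\{2,y_0+\sqrt{2z}\}-\eta$.*

The condition $e_a\ge\phi(y_a)$ holds whenever $e_a\ge v$. It also holds for the rungs of any ladder from $y_0$ that is pressed from $v$ by at most $z$.

The second tool raises the benchmark abruptly at a chosen scale.

**Definition 4.6 (Ramp).** Let $t\in[0,1]$ and $H\in[0,1/16]$. A *$(t,H)$-ramp driven by* $\lambda\in[0,1]$ is a set of actions in one block, one for each $x\in\{0,\eta,\dots,1\}$. Action $x$ has level $-2\sqrt H\,x$ and offset $\lambda+2(t-\lambda)x^2$.

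Each offset changes at rate at most $1$ in $\lambda$. At $\lambda=t$ all offsets equal $t$, so the agent is willing to play level $-2\sqrt H$. For $\lambda\le t-H$, on the other hand, the ramp is of essentially no use.

**Lemma 4.7.** *A best response on a $(t,H)$-ramp driven by $\lambda$ has loss at least*
$$-4\big(\sqrt H-\sqrt{(t-\lambda)_+}\big)_+-\eta.$$

The third tool says that no menu can find the one good block among many, if that block is good only because its bad actions have become more expensive.

**Lemma 4.8.** *Let $e^*,e^1,\dots,e^N$ be types, and let $b_1,\dots,b_N$ be distinct blocks. Suppose that $e^k$ is obtained from $e^*$ by raising some offsets in block $b_k$. Suppose also that, at $e^k$, each raised action has an unraised action in its block with weakly lower level and weakly lower offset. Then every $\Gamma\in\mathcal M^{\rm R}$ satisfies*
$$\ell(\Gamma,e^k)\ge\ell^\star(e^*)-2/\sqrt N\qquad\text{for some }k\in[N].$$

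In the constructions below, $N=1/\eta^2$ and we describe the sets $E_\sigma$ directly. Each description is linear, $E_0$ is a single point $e^0$, and the constraints on $e-e^0$ scale with $\sigma$. Each offset ranges over an interval of length at most $\sigma$. Hence $E=E_1$ satisfies Definition 4.1. An offset is *at the center* if it has its value in $e^0$.

## 5 The Hölder Constants Are Optimal

To match Theorem 3.2, both effects must occur together. The only reliable block must deteriorate at the highest possible rate, while the benchmark rises at the highest possible rate in a block that the principal cannot find.

**Definition 5.1 ("Steep" system).** Let $\frac{15}{16}t\le s<t\le1$ and $h=t-s$. A type in $E_\sigma$ has a parameter $\lambda\in[0,\sigma]$.

- One *safe* block has an action of level $0$ and offset $\lambda$, called its *head*. It also has a ladder from $0$, with offsets anywhere in $[2s-\sigma,2s]$.
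- Each of $N$ *risky* blocks has a $(t,h)$-ramp driven by $\lambda$. It also has a ladder from $0$, with offsets anywhere in $[t-\sigma,t]$.

**Theorem 5.2.** *Let $\delta\le10^{-4}$, $\frac{15}{16}t\le s<t\le1$ and $\epsilon>0$. There is an instance with $d(\mathcal C)\le\delta$ such that, for all four classes,*
$$\mathcal R_{\mathcal X}(s)\le\epsilon\qquad\text{and}\qquad\mathcal R_{\mathcal X}(t)\ge(1-7\sqrt\delta)\,\kappa_{\mathcal X}\sqrt{\delta(t-s)}-\epsilon.$$

Consequently, none of the four constants in Theorem 3.2 can be lowered.

## 6 Which Functions Are Regret Curves?

We now pass from a single increment to whole curves. Section 6.1 treats the four classes together. Sections 6.2 and 6.3 give the two refinements.

### 6.1 Prescribing All Four Curves

**Theorem 6.1.** *Let $\delta\le10^{-4}$. Let $(g_{\mathcal X})$ be four ordered, nondecreasing functions on $[0,1]$ with $g_{\mathcal X}(0)=0$ and*
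$$g_{\mathcal X}(t)-g_{\mathcal X}(s)\le\tau\sqrt{2(t-s)}\qquad\text{for all }s\le t.$$
*For every $\epsilon>0$, there is an instance with $d(\mathcal C)\le\delta$ such that $|\mathcal R_{\mathcal X}(s)-g_{\mathcal X}(s)|\le\epsilon$ for all four classes and all $s\in[0,1]$.*

Since $\sqrt2\,\tau\ge\sqrt\delta$, the theorem covers Hölder constant $\sqrt\delta$. Conversely, every instance satisfies Theorem 3.2 with $\delta=1$, and that bound survives uniform limits. This gives a characterization.

**Corollary 6.2.** *For four functions $(g_{\mathcal X})$ on $[0,1]$, the following are equivalent.*

1. *For some $\mu>0$, the quadruple $(\mu g_{\mathcal X})$ is a uniform limit of the quadruples of regret curves of instances.*
2. *The functions are ordered, nondecreasing, ½-Hölder, and zero at the origin.*

For example, let all four functions be a small multiple of the distribution function of the middle-half Cantor set. For every $h=4^{-k}$, we obtain an instance whose regret climbs by $\Omega(\sqrt{\delta h})$ on each of $h^{-1/2}$ disjoint intervals of length $h$, and is almost flat elsewhere.

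Alternatively, let $g_{\mathcal P^{\rm R}}$ and $g_{\mathcal M}$ cross many times, and let the other two functions be their maximum and minimum. Then randomization and menus take turns at being the better tool.

The instance behind Theorem 6.1 has a square array of blocks for each class and each scale on a grid.

**Definition 6.3 ("Universal" system).** Let $f_{\mathcal X}=g_{\mathcal X}/\tau$ and $S=\{0,\eta,\dots,1\}$. There is a block $(\mathcal X,s,i,j)$ for each class $\mathcal X$, each $s\in S$, each *row* $i\in[N]$ and each *column* $j\in[N]$. We call it an $\mathcal X$-block.

A type in $E_\sigma$ has weight vectors $\lambda,\nu\in\mathbb R_+^N$, each with sum at most $\sigma$. Block $(\mathcal X,s,i,j)$ contains the following actions, where all ladders start from level $f_{\mathcal X}(s)$.

- A *head*, with level $f_{\mathcal X}(s)$ and offset $-\lambda_i$.
- A *private ladder*, with offsets anywhere in $[s-\sigma,s]$.
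- If $\mathcal X\in\{\mathcal M,\mathcal M^{\rm R}\}$, one *row ladder* for each $k\in[N]$, with offsets anywhere in $[-\lambda_k,0]$.
- If $\mathcal X\in\{\mathcal P^{\rm R},\mathcal M^{\rm R}\}$, a *column ladder*, with offsets anywhere in $[\eta-\nu_j,\eta]$, subject to not depending on $i$.

Each kind of ladder has one job. The private ladder makes the block deteriorate beyond scale $s$. Column ladders can ruin only a few columns at a time, so a principal who randomizes escapes them. Row ladders can ruin every row except the one that the agent likes best, so a principal who offers a menu escapes them.

### 6.2 Uncertainty Sets That Are Balls

The motivating example in [BCM24] is a confidence region shaped as an $L_\infty$-ball. For small $\delta$, this shape does not make the curve more regular.

**Proposition 6.4.** *Let $\delta\le10^{-4}$ and $\epsilon>0$. Let $g$ be nondecreasing on $[0,1]$, with $g(0)=0$ and $g(t)-g(s)\le\tau\sqrt{2(t-s)}$ for all $s\le t$. There is an instance whose four regret curves are all uniformly within $60\delta+\epsilon$ of $g$. Apart from the coordinate of the zero-cost action, its uncertainty set is the $L_\infty$-ball of radius $\delta/2$ about $c_0$.*

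### 6.3 Deterministic Contracts at the Optimal Constant

Theorem 6.1 gives up a constant factor relative to Theorem 3.2. For deterministic contracts on short intervals, this gap disappears as $\delta\to0$.

**Theorem 6.5.** *Let $\delta\le10^{-4}$, $0<s_1\le1$ and $s_0=\frac{15}{16}s_1$. Let $g$ be nondecreasing on $[s_0,s_1]$, with $g(s_0)=0$ and*
$$g(t)-g(s)\le(1-7\sqrt\delta)(2+2\sqrt2)\sqrt{\delta(t-s)}\qquad\text{for all }s\le t.$$
*For every $\epsilon>0$, there is an instance with $d(\mathcal C)\le\delta$ such that $|\mathcal R_{\mathcal P}-g|\le\epsilon$ on $[s_0,s_1]$.*

The proof uses one ramp for each pair of scales. The difficulty is that a ramp meant for one pair already raises the benchmark at the scales in between. We compensate with a reserve action, which the agent adopts whenever this happens.

We do not determine the best constant in Theorem 6.1, nor whether Theorem 6.5 has an analogue for the other three classes.

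# Appendix

Appendices A, B, C and D contain the proofs for Sections 3, 4, 5 and 6, respectively. All constants in $O(\cdot)$ are absolute.

## A Proofs Omitted from Section 3

### Proof of Lemma 3.1

The case $\xi=0$ is immediate, so let $\xi>0$. For $\beta\in[0,1)$, let $\Gamma_\beta\in\mathcal X$ be obtained by replacing each contract $p$ in $\Gamma$ with $p+\beta(r-p)$. A response that gives the agent $v$ and the principal $w$ under $\Gamma$ gives them $v+\beta w$ and $(1-\beta)w$ under $\Gamma_\beta$.

Let $V(\beta)$ be the optimal utility of an agent with costs $c$ under $\Gamma_\beta$. This is a maximum of finitely many affine functions. Its right derivative $V'$ is nondecreasing and at most $1$. The tie-breaking rule and the given response yield
$$U(\Gamma_\beta,c)=(1-\beta)V'(\beta),\qquad V(\beta)-V(0)\ge\beta u-\xi.\tag{1}$$

*Part 1.* If $\xi\ge1$, the zero contract works. Otherwise take $\beta=\sqrt\xi$. By convexity, $V'(\beta)\ge u-\xi/\beta$. Since $u\le1$, we get $U(\Gamma_\beta,c)\ge u-\beta-\xi/\beta=u-2\sqrt\xi$.

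*Part 2.* Let $Z=\sqrt{2\xi}$ and $B=1-e^{-Z}$. Draw $\beta$ from the density $1/(Z(1-\beta))$ on $[0,B]$. Since $1-Z/2\le B/Z\le1$, Equation (1) gives
$$\mathbb E\,U(\Gamma_\beta,c)=\frac{V(B)-V(0)}Z\ge\frac{Bu-\xi}Z\ge u-\frac Z2-\frac\xi Z=u-\sqrt{2\xi}.\tag{2}$$
Round $\beta$ up to a finite grid in $[0,B]$ that contains $B$ and has mesh at most $\epsilon$. This costs at most $\epsilon$, because $V'$ is nondecreasing and at most $1$.

For every way of selecting one lottery from each $\Gamma_\beta$ on the grid, put the corresponding mixture in $\Gamma'$. Both players' utilities are additive over the grid, so $U(\Gamma',c)$ is the weighted average of the values $U(\Gamma_\beta,c)$. If $\Gamma$ is a single lottery, so is $\Gamma'$.

*Part 3.* This follows from (2), since $\mathrm{OPT}(c)\ge U(\Gamma_\beta,c)$ for every $\beta$. ∎

### Proof of Theorem 3.2

Let $\xi=2\delta(t-s)$. Fix $\Gamma\in\mathcal X$, and take $\Gamma'$ from Lemma 3.1. Every $c'\in\mathcal C_t$ has the form $c_0+t(\hat c-c_0)$ with $\hat c\in\mathcal C$. Put $c=c_0+s(\hat c-c_0)\in\mathcal C_s$. Then $\|c-c'\|_\infty\le\xi/2$, so an optimal response for either vector is within $\xi$ of optimal for the other.

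Part 3 of the lemma, applied to an optimal contract for $c'$, gives $\mathrm{OPT}(c')\le\mathrm{OPT}(c)+\sqrt{2\xi}$. Part 1 gives $U(\Gamma',c')\ge U(\Gamma,c)-2\sqrt\xi$. So the regret of $\Gamma'$ on $\mathcal C_t$ exceeds that of $\Gamma$ on $\mathcal C_s$ by at most
$$\sqrt{2\xi}+2\sqrt\xi=(2+2\sqrt2)\sqrt{\delta(t-s)}.$$
For the randomized classes, Part 2 replaces this with $4\sqrt{\delta(t-s)}+\epsilon$. Take the infimum over $\Gamma$ and let $\epsilon\to0$. ∎

## B Proofs Omitted from Section 4

### Proof of Lemma 4.3

An auxiliary action gives the principal at most $1-5\tau$. Its loss is therefore at least $4-60\delta/\tau\ge3$.

For a contract $p$, let $z_b=p_{\omega_b}-p_\top$. The expected payment for $a\in A_b$ is
$$P_a=p_\top+\delta\big(z_b-\alpha(1+y_a)\big),\tag{3}$$
and its loss is $y_a+(P_a-60\delta)/\tau$.

*Part 1.* Under $p^b$, an action $a\in A_b$ and both of its decoys give the agent $\delta(28-e_a)\ge26\delta$. Guards give at most $26\delta$, and all other actions give at most $0$. The loss of $a$ is $y_a\le2$, so ties are resolved as claimed.

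*Part 2.* By (3), $a$ minimizes $e_a+\alpha y_a$ in its block. Comparing $a$ with its first decoy gives $\alpha(4-y_a)\ge0$, so $\alpha\ge0$. Comparing it with its second decoy gives
$$z_b\ge60-2\alpha(4-y_a)\ge60-10\alpha.\tag{4}$$
Since $p_\bot\ge0$, we also have $p_\top\ge\delta\alpha/\tau$. Hence, for every $a'\in A_b$,
$$P_{a'}\ge60\delta+\alpha\delta(1/\tau-13)\ge60\delta+\tau\alpha.$$
This is the claimed bound on the loss.

*Part 3.* If $\alpha\ge3$, every best response has loss at least $2$, and any block will do.

Let $\alpha<3$. Suppose that actions in two blocks $b\ne b'$ are best responses, possibly of different types. Inequality (4) does not involve the type, so $z_{b'}\ge60-10\alpha$. For every type and every $a\in A_b$, the agent then prefers the guard of $b$ and $b'$ to $a$ by
$$\delta\big(z_{b'}-\alpha(4-y_a)-2+e_a\big)\ge\delta(56-15\alpha)>0.$$
This is a contradiction. So at most one block contains a best response of any type. ∎

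### Proof of Lemma 4.5

Let $L=\min\{2,y_0+\sqrt{2z}\}$. By Lemma 4.3, it suffices to show that $y_a+\alpha\ge L-\eta$, and we may assume that $y_a<L-\eta$. Then there is a rung at some level $y'\in(y_a,y_a+\eta]$. Comparing $a$ with this rung gives
$$\alpha(y'-y_a)\ge\phi(y_a)-\phi(y')\ge(L-y')(y'-y_a).$$
Thus $\alpha\ge L-y'\ge L-y_a-\eta$. ∎

### Proof of Lemma 4.7

Let action $x$ be a best response. If $x=0$ or $H=0$, its loss is nonnegative. Otherwise, comparing it with action $x-\eta$ gives $\alpha\ge(t-\lambda)(2x-\eta)/\sqrt H$.

Put $q=\min\{1,(t-\lambda)_+/H\}$. Since $\alpha\ge0$, we have $\alpha\ge q\sqrt H(2x-\eta)$. The loss is therefore at least
$$-2\sqrt H\,x+q\sqrt H(2x-\eta)\ge-2\sqrt H(1-q)-\eta\ge-4\sqrt H(1-\sqrt q)-\eta.$$
This is the stated bound. ∎

### Proof of Lemma 4.8

Let $V(p,e)$ be the optimal utility of type $e$ under $p$. Put
$$\Delta_k(p)=V(p,e^*)-V(p,e^k)\in[0,\delta].$$
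A fixed best response of $e^*$ to $p$ has its cost raised in at most one of the types $e^k$. Hence $\sum_k\Delta_k(p)\le\delta$.

Let $\gamma^*$ and $\gamma^k$ be the lotteries that $e^*$ and $e^k$ pick from $\Gamma$. Each type weakly prefers its own choice. Adding the two inequalities gives $\mathbb E_{\gamma^k}\Delta_k\le\mathbb E_{\gamma^*}\Delta_k$. We can therefore fix $k$ with $\mathbb E_{\gamma^k}\Delta_k\le\delta/N$.

Consider a contract $p$ in the support of $\gamma^k$, and the action that $e^k$ plays under it. If this action is auxiliary, its loss is at least $3>\ell^\star(e^*)$.

If it is a raised action of $A$, then $\alpha\ge0$. The unraised action in the hypothesis is then also a best response, with the same payment and a weakly higher reward. So we may assume that the action played is unraised.

An unraised best response of $e^k$ is within $\Delta_k(p)$ of optimal for $e^*$. By Lemma 3.1(3), its loss is at least $\ell^\star(e^*)-\sqrt{2\Delta_k(p)}/\tau$. Jensen's inequality now gives
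$$\ell(\Gamma,e^k)\ge\ell^\star(e^*)-\frac{\sqrt{2\delta/N}}\tau\ge\ell^\star(e^*)-\frac2{\sqrt N}.\qquad\blacksquare$$

## C Proofs Omitted from Section 5

### Proof of Theorem 5.2

We use the system of Definition 5.1.

**Scale $s$.** Here $\lambda\le s=t-h$. By Lemma 4.7, a best response on a ramp has loss at least $-\eta$. All other levels are nonnegative, so $\ell^\star\ge-\eta$.

The head of the safe block has offset at most $s$, and its rungs have offsets at least $s$. So the contract $p^b$ of the safe block has loss $0$. Hence all four curves are at most $\tau\eta$ at $s$.

**Scale $t$: the risky blocks.** From now on $\lambda=t$, so the head and all ramp actions have offset $t$. We use two states of a risky block.

- In the *good* state, its ladder is at the center, with offsets $t$. Then $\ell^\star\le-2\sqrt h$, by Lemma 4.3(1).
- In the *bad* state, its ladder is pressed from $t/4$ by $t/4$.

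In the bad state, every best response in the block has loss at least $\sqrt{8h}-\eta$. For rungs, this follows from Lemma 4.5 and $t\ge16h$. A ramp action must be weakly preferred to the first rung, which requires $2\sqrt h\,\alpha\ge3t/4\ge12h$. Its loss is then at least $4\sqrt h$.

**Scale $t$: menus of randomized contracts.** Let $e^*$ put all risky blocks in the bad state, and press the safe ladder from $t$ by $2h$. This is allowed, because $[t-2h,t]\subseteq[2s-t,2s]$. By Lemma 4.5, $\ell^\star(e^*)\ge2\sqrt h-\eta$.

Let $e^k$ be obtained by moving the $k$-th risky block to the good state. Lemma 4.8 applies, with any ramp action as the unraised action. Since $N=1/\eta^2$, it gives
$$\mathcal R_{\mathcal P^{\rm R}}(t)\ge\mathcal R_{\mathcal M^{\rm R}}(t)\ge\tau(4\sqrt h-3\eta).$$

**Scale $t$: menus of deterministic contracts.** Fix such a menu. Start from the type that has all risky blocks in the bad state and the safe ladder at the center. Let $(p,a)$ be its response, and let $\alpha$ be the slope of $p$.

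Move one risky block to the good state, choosing it so that the cost of $a$ does not change. Now $\ell^\star\le-2\sqrt h$. The set of optimal responses can only shrink, and it still contains $(p,a)$. So the loss is unchanged.

If this loss is below $\sqrt{8h}-\eta$, we modify the type once more. In this case $a$ lies in the safe block, and $0\le\alpha<\sqrt{8h}$. Moreover, $a$ is the head, because the rungs have offset $2s>t$. Take the safe rung with the largest level $y<\sqrt{8h}-\alpha$, and lower its offset to $t-2h$.

Since $\alpha(\sqrt{8h}-\alpha)\le2h$, we have $\alpha y<2h$. So playing this rung under $p$ is strictly better for the agent than $(p,a)$. The new response must use an action whose cost has dropped, namely this rung or one of its decoys. A decoy has loss at least $3$. If the agent plays the rung, its payment is at least the one under $p$. By Lemma 4.3(2), the loss is then at least $y+\alpha\ge\sqrt{8h}-\eta$.

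In all cases, we have found a type with $\ell^\star\le-2\sqrt h$ on which the menu has loss at least $\sqrt{8h}-\eta$. Therefore
$$\mathcal R_{\mathcal P}(t)\ge\mathcal R_{\mathcal M}(t)\ge\tau\big((2+2\sqrt2)\sqrt h-\eta\big).$$
Taking $\eta$ small proves the theorem. ∎

## D Proofs Omitted from Section 6

### Proof of Theorem 6.1

We use the system of Definition 6.3. We show that $\mathcal R_{\mathcal X}/\tau$ and $f_{\mathcal X}$ differ by $O(\sqrt\eta)$ on $S$. Monotonicity and the Hölder bound on $f_{\mathcal X}$ then extend the estimate to $[0,1]$, and the theorem follows for small $\eta$.

#### Part I: *Upper bounds at scale $s\in S$.*

All levels are nonnegative, so $\ell^\star\ge0$. For a class $\mathcal X$, write $p^{ij}$ for the contract $p^b$ of the block $b=(\mathcal X,s,i,j)$. Let $\gamma^i$ be the uniform lottery over $p^{i1},\dots,p^{iN}$.

Fix a type in $E_s$. In these blocks, the heads have nonpositive offsets and the private rungs have nonnegative offsets. Column rungs also have nonnegative offsets, unless $\nu_j>\eta$. This exception occurs in at most $1/\eta=\eta N$ columns. Finally, let $i^*$ maximize $\lambda_i$. No row rung has a lower offset than the heads in row $i^*$.

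We now apply Lemma 4.3(1) to each class.

- For $\mathcal P$, use $p^{11}$. The head has least offset, so the loss is $f_{\mathcal P}(s)$.
- For $\mathcal P^{\rm R}$, use $\gamma^1$. The head has least offset with probability at least $1-\eta$, and the loss never exceeds $2$. So the expected loss is at most $f_{\mathcal P^{\rm R}}(s)+2\eta$.
- For $\mathcal M$, offer $p^{11},\dots,p^{N1}$. Picking row $i^*$ and playing the head is optimal for the agent. So the loss is at most $f_{\mathcal M}(s)$.
- For $\mathcal M^{\rm R}$, offer $\gamma^1,\dots,\gamma^N$. Column offsets do not depend on the row, so in every column the least offset is attained in row $i^*$. Hence $\gamma^{i^*}$ is optimal for the agent, and the loss is at most $f_{\mathcal M^{\rm R}}(s)+2\eta$.

#### Part II: *Lower bounds at scale $t\in S$, with $t\ge\eta$.*

Define a type $e^*\in E_t$ as follows. Set $\lambda=\nu=0$. In every block with $s\le t$, press the private ladder from $0$ by $t-s$. Leave all other offsets at the center. Then
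$$\text{every best response in an }\mathcal X\text{-block has loss at least }f_{\mathcal X}(t)-\eta.\tag{5}$$
For $s\le t$, this follows from Lemma 4.5 and $f_{\mathcal X}(s)+\sqrt{2(t-s)}\ge f_{\mathcal X}(t)$. For $s>t$, all levels in the block are at least $f_{\mathcal X}(t)$.

We use three modifications of $e^*$. Any of the three can be combined without leaving $E_t$.

- *Restoring* the block $(\mathcal P,0,k,1)$ returns its private ladder to the center. Afterwards $\ell^\star=0$, by Lemma 4.3(1).
- *Activating row $k$* sets $\lambda_k=t$, and presses every $k$-th row ladder from $0$ by $t$.
- *Activating column $j$* sets $\nu_j=t$, and presses the column ladders in column $j$ from $0$ by $t-\eta$.

Consider a block that is neither restored nor in an activated row. Each of its actions has a nonnegative offset, or lies on a ladder pressed from $0$. We may thus apply Lemma 4.5 to its most deeply pressed ladder, so (5) remains true. If a row or column ladder of the block is pressed, we get the stronger conclusion that its best responses have loss at least
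$$\sqrt{2(t-\eta)}-\eta\ \ge\ f_{\mathcal P}(t)-O(\sqrt\eta).\tag{6}$$

**Menus of randomized contracts.** By (5) and the ordering, $\ell^\star(e^*)\ge f_{\mathcal M^{\rm R}}(t)-\eta$. Let $e^k$ be obtained by restoring $(\mathcal P,0,k,1)$. Lemma 4.8 applies, with the head as the unraised action. Since $\ell^\star(e^k)=0$, every menu has regret at least $\tau(f_{\mathcal M^{\rm R}}(t)-3\eta)$.

**Randomized contracts.** Given a lottery, choose a row $k$ that contains $b(p)$ with probability at most $1/N$. Activate row $k$ and restore $(\mathcal P,0,k,1)$, so that $\ell^\star=0$.

Suppose that $b(p)$ is outside row $k$. A best response outside $b(p)$ has loss at least $2$. Inside $b(p)$, we use (5) for $\mathcal P$-blocks and $\mathcal P^{\rm R}$-blocks, and (6) for the other two kinds. In all cases the loss is at least $f_{\mathcal P^{\rm R}}(t)-O(\sqrt\eta)$. Losses are always nonnegative, so the remaining event lowers the expectation by at most $2/N$.

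**Deterministic contracts.** Given $p$, activate the column of $b(p)$ and a row $k$ that does not contain $b(p)$. Restore $(\mathcal P,0,k,1)$, so that $\ell^\star=0$. If $b(p)$ is a $\mathcal P$-block, then (5) applies to it. Otherwise (6) applies. By Lemma 4.3(3), the loss is at least $f_{\mathcal P}(t)-O(\sqrt\eta)$.

**Menus of deterministic contracts.** Given a menu, let $(p,a)$ be the response of $e^*$. Let $b$ be the block that contains $a$, or the action of which $a$ is a decoy. If there is no such block, choose $b$ arbitrarily. Activate the column of $b$, and restore a block $(\mathcal P,0,k,1)\ne b$. Call the new type $e$. We have $\ell^\star(e)=0$, and the cost of $a$ has not increased.

Let $(p',a')$ be the response of $e$. If the cost of $a'$ has decreased, then $a'$ is a decoy or a rung of a pressed column ladder. Its loss then satisfies (6).

Otherwise, write $V_e$ for the utility of type $e$ from a response. We have
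$$V_{e^*}(p',a')\ge V_e(p',a')\ge V_e(p,a)\ge V_{e^*}(p,a)\ge V_{e^*}(p',a').$$
So both responses are optimal for both types. By tie-breaking at $e^*$, the loss of $(p',a')$ is at least that of $(p,a)$.

Now $a$ is auxiliary, or it is a best response of $e$ in block $b$. In the latter case, we use (5) if $b$ is a $\mathcal P$-block or an $\mathcal M$-block, and (6) otherwise. In all cases the loss is at least $f_{\mathcal M}(t)-O(\sqrt\eta)$. ∎

### Proof of Proposition 6.4

Let $f=g/\tau$, $S=\{0,\eta,\dots,1\}$ and $\theta=60\delta/\tau$. There is a block $(s,k)$ for each $s\in S$ and $k\in[N]$. It has a head of level $f(s)$ and a ladder from $f(s)$. At scale $\sigma$, the head has any offset in $[-\sigma/2,\sigma/2]$, and each rung has any offset in $[s-\sigma/2,s+\sigma/2]$. We build the instance of Definition 4.2 *without decoys and guards*. Its uncertainty set is the required ball.

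Lemma 4.3(1) still holds. A best response in a block still minimizes $e_a+\alpha y_a$ there, although $\alpha$ may now be negative. Its payment is at least
$$(1-3\tau-\delta)\,p_\top\ge(1-14\tau)\,\delta\alpha_+/\tau\ge\tau\alpha_+.$$
Its loss is therefore at least $y_a+\alpha_+-\theta$. In particular $\ell^\star\ge-\theta$, and the proof of Lemma 4.5 gives the same bound minus $\theta$.

At scale $s\in S$, the head of block $(s,1)$ always has least offset in its block. So all four curves are at most $\tau(f(s)+\theta)$.

At scale $t\in S$, let $e^*$ give every head offset $t/2$. Let it press each ladder with $s\le t$ from $t/2$ by $t-s$, and leave the other ladders at the center. As in (5), $\ell^\star(e^*)\ge f(t)-\eta-\theta$. Obtain $e^k$ by raising all rungs of block $(0,k)$ to $t/2$. Then $\ell^\star(e^k)\le0$.

The proof of Lemma 4.8 used $\alpha\ge0$ only to replace a raised action with an unraised one. If $\alpha<0$, a best response of $e^k$ in block $(0,k)$ is its highest rung. Its loss is at least $2-\eta-\theta\ge f(t)-\eta-\theta$, so no replacement is needed. The same proof therefore shows that every menu of randomized contracts has regret at least $\tau(f(t)-3\eta-\theta)$.

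Since $\tau\theta=60\delta$, the claim follows by monotonicity, for small $\eta$. ∎

### Proof of Theorem 6.5

Write $\kappa=2+2\sqrt2$ and $f=g/\tau$. Then $f(t)-f(s)\le\kappa\sqrt{t-s}$ for $s\le t$, and $f<1.21\sqrt{s_1}$. Let $S$ be a finite grid in $[s_0,s_1]$ that contains both endpoints and has mesh at most $\eta$. For $(s,t)\in S^2$, put
$$H_{st}=\left(\frac{(f(t)-f(s))_+}{\kappa}\right)^2\le(t-s)_+\le\frac{s_1}{16}.$$

**Construction.** A type in $E_\sigma$ has weights $\lambda_{st}\ge0$, for $(s,t)\in S^2$, with total $\Lambda\le\sigma$. Let $\Lambda_s=\sum_t\lambda_{st}$.

- For each $s\in S$, a *safe* block has a *default* action of level $f(s)$ and offset $\Lambda$. It has a *reserve* action of level $0$ and offset $s_0+\Lambda_s$. It also has a ladder from $0$, with offsets anywhere in $[2s-\sigma,2s]$.
- For each $(s,t)\in S^2$, a *risky* block has a $(t,H_{st})$-ramp driven by $\lambda_{st}$. It also has a ladder from $0$, with offsets anywhere in $[s_1-\sigma,s_1]$.

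We show that $|\mathcal R_{\mathcal P}/\tau-f|\le\eta$ on $S$. As before, this suffices.

#### Part I: *Upper bound at scale $s\in S$.*

Use the contract $p^b$ of safe block $s$. Its rungs have offsets at least $s\ge\Lambda$. So the default or the reserve has least offset, and the loss is at most $f(s)$. In particular, every type in $E_{s_0}$ has $\ell^\star\le0$.

Call the ramp of block $(s',t')$ *active* if $H_{s't'}>0$ and $\lambda_{s't'}>t'-H_{s't'}$. If no ramp is active, Lemma 4.7 gives $\ell^\star\ge-\eta$. The regret is then at most $\tau(f(s)+\eta)$.

If the ramp of $(s',t')$ is active, then $s_0\le s'<\lambda_{s't'}\le s$. Hence $s'\ne s$ and $\Lambda-\Lambda_s>s_0$. The reserve then has least offset, and the loss is $0$.

It remains to bound the benchmark in this case. For every pair $(s',t')$, we have $\lambda_{s't'}\le s$ and $\kappa\sqrt{H_{s't'}}\le f(t')$. Since $\kappa\ge4$, this gives
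$$4\Big(\sqrt{H_{s't'}}-\sqrt{(t'-\lambda_{s't'})_+}\Big)_+\le\Big(f(t')-\kappa\sqrt{(t'-s)_+}\Big)_+\le f(s).$$
By Lemma 4.7, $\ell^\star\ge-f(s)-\eta$. The regret is again at most $\tau(f(s)+\eta)$.

#### Part II: *Lower bound at scale $t\in S$.*

Fix a contract $p$ of slope $\alpha$. If $\alpha<0$, all best responses are auxiliary, and the center type gives regret at least $3\tau$. So let $\alpha\ge0$.

For a target $L\le2$, the *target rung* is the rung of $b(p)$ with the largest level $y<L-\alpha$. If there is no such rung, it is the rung of level $y=0$. Either way, $y+\alpha\ge L-\eta$. Suppose that a type strictly prefers the target rung to every action of lower level in $b(p)$. Then Lemma 4.3 shows that its loss is at least $L-\eta$.

In the two cases below, unmentioned weights are zero and unmentioned rungs are at the center.

**Case 1: $b(p)$ is safe block $s$.** Set $\lambda_{st}=t$ and $L=f(t)-2\sqrt{H_{st}}$. Give the target rung offset $2s-t$. In risky block $(s,t)$, the ramp has offsets $t$ and the rungs have offsets $s_1\ge t$. Hence $\ell^\star\le-2\sqrt{H_{st}}$.

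The offset of the target rung is lower than those of the reserve and of the other rungs by at least
$$\min\{s_0+2(t-s),\,t\}\ge\tfrac{13}{16}s_1.$$
Since $\alpha y\le L^2/4<0.37s_1$, the target rung is strictly preferred to all of them.

The default matters only if $f(s)<y$. In that case $t>s$ and $L-f(s)=\sqrt{8H_{st}}$. The offset advantage of the target rung over the default is $2(t-s)>0$, which settles the case $\alpha=0$. For $\alpha>0$, we have
$$\alpha\big(y-f(s)\big)<\alpha\big(\sqrt{8H_{st}}-\alpha\big)\le2H_{st}\le2(t-s).$$
So the loss is at least $L-\eta$, and the regret is at least $\tau(f(t)-\eta)$.

**Case 2: $b(p)$ is risky block $(s',t')$.** Set $\lambda_{s't'}=s_0$ and $L=f(t)$. Give the target rung offset $s_1-s_0$. This type lies in $E_{s_0}\subseteq E_t$, so $\ell^\star\le0$.

All levels in the block are at least $-\sqrt{s_1}/2$. If $\alpha\ge L+\sqrt{s_1}/2$, the loss is therefore at least $L$. Otherwise $\alpha<1.71\sqrt{s_1}$. Every other action of the block has offset at least $s_0$, so the target rung has an offset advantage of at least $\frac78s_1$. Considering $y=0$ and $y>0$ separately, we get
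$$\alpha\Big(y+\frac{\sqrt{s_1}}2\Big)\le\max\Big\{\frac{1.71}2,\ \frac{1.71^2}4\Big\}\,s_1<\frac78s_1.$$
The target rung is thus strictly preferred to every action of lower level. The regret is again at least $\tau(f(t)-\eta)$. ∎
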